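# First-order logic is two-dimensional on nowhere dense classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the one-dimensional fragment of Hella and Kuusisto, a block of quantifiers may leave only one variable free. Allowing $k$ free variables, with equality and without the uniformity condition, gives a hierarchy that exhausts first-order logic. We prove that over every nowhere dense class of models of a finite relational vocabulary, this hierarchy collapses to its second level. More strongly, every formula is equivalent over the class to one in which negation is applied only to formulae with at most two free variables. No order or auxiliary colouring is added to the models. Among subgraph-closed classes of finite graphs, the collapse characterizes nowhere denseness: over every other such class the hierarchy is infinite. We also determine the subgraph-closed classes over which every formula is existential over one-dimensional formulae. The proof of the collapse uses compactness and gives no explicit bound on the size of the translation.

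## 1 Introduction

A basic question about a syntactic restriction of first-order logic is on which models it costs expressive power. The best-studied restrictions concern the number of variables and the number of quantifier alternations. Three variables suffice for all sentences over coloured linear orders [11], but no fixed number suffices over graphs of degree three, even with counting quantifiers [2]. The alternation hierarchy collapses over a subgraph-closed class exactly when the class has bounded tree rank [7], a condition that already fails for forests.

Hella and Kuusisto [10] introduced a different parameter, the *dimension*. It counts the variables left free by a block of like quantifiers, and ignores the length and nesting of the blocks. They showed that dimension one, together with a uniformity condition on atoms, gives a decidable logic. They also showed that the non-uniform one-dimensional fragment and a uniform two-dimensional fragment are undecidable. Later work added equality [13] and mixed blocks [6] to the uniform fragment. The non-uniform fragment was studied over words and trees [14]. Over words it has only the power of two-variable logic.

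In this paper we ask how many dimensions first-order logic needs. Over finite graphs, each further dimension adds expressive power. One might expect the number needed over sparse models to grow with the treewidth, with the size of an excluded minor, or with the arity of the vocabulary. We show that it does not.

*Over every nowhere dense class of models of a finite relational vocabulary, every first-order sentence is equivalent to a two-dimensional one* (Theorem 4.4).

Here equality is allowed and uniformity is not required. Nowhere dense classes [15] include the classes of bounded degree, the proper minor-closed classes and the classes of bounded expansion. The number two is optimal already for outerplanar graphs (Proposition 6.4).

The theorem has a stronger form for formulae with any number of free variables: negation need only be applied to formulae with at most two free variables. Thus the binary analogue of the unary negation fragment [3] is expressively complete over these classes. In database terms, every first-order query can be computed by unions of conjunctive queries and complementation, with all intermediate results of arity at most two.

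We also prove a converse. *Over a subgraph-closed class of finite graphs, some fixed dimension suffices for all sentences if and only if the class is nowhere dense* (Theorem 5.2). When formulae with free variables are taken into account, we obtain a complete classification of these classes. The only possible dimensions are $1$, $2$ and $\infty$, and the dimension is $1$ exactly when, for each $r$, the class omits the $r$-subdivision of some tree (Theorem 6.5).

For subgraph-closed classes, nowhere denseness is known to be the boundary of model-theoretic stability [1, 18] and, under a complexity assumption, of tractable model checking [9]. Our results characterize it by a collapse in expressive power. The closest earlier normal form is quantifier elimination over classes of bounded expansion [5]. That procedure expands each model by colours and functions that need not be definable, and such a scheme does not extend to nowhere dense classes [8]. Our translation leaves the models unchanged.

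The proof is model-theoretic. The connection between algebraic closure and separation in sparse graphs goes back to the work on superflat graphs [12, 18]. We use a version of algebraic closure defined inside the fragment. The main new step shows that certain arbitrarily long tuples are algebraic over just two elements.

## 2 Preliminaries

Fix a finite relational vocabulary $\tau$. Equality is a logical symbol. Models are non-empty and may be infinite. The domains of $\mathfrak M$ and $\mathfrak N$ are $M$ and $N$. Graphs are simple and undirected. When we say that tuples meet or are disjoint, we refer to their sets of entries.

Two distinct elements of a model are *adjacent* if they occur together in a tuple of some relation. This defines the *Gaifman graph*. Paths, cliques, connected sets and subgraphs of a model are those of its Gaifman graph.

The *$r$-subdivision* of a graph replaces each edge by a path with exactly $r$ inner vertices. In a *$(\le r)$-subdivision*, each path has at most $r$ inner vertices. A class $\mathcal C$ of models is *nowhere dense* if for every $r$ there is a number $t(r)$ such that no member of $\mathcal C$ has a $(\le r)$-subdivision of $K_{t(r)}$ as a subgraph. A model $\mathfrak N$ is nowhere dense if $\{\mathfrak N\}$ is.

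Colouring the edges of a large clique by the lengths of their paths and applying Ramsey's theorem gives the following well-known fact.

**Lemma 2.1.** *If $\mathcal C$ is not nowhere dense, then there is an $r$ such that the $r$-subdivision of every finite graph is a subgraph of a member of $\mathcal C$.*

For a finite set $S$ of elements, let $d_S$ be the distance in the Gaifman graph after $S$ is deleted. It is $\infty$ if an argument lies in $S$. The *rank* of a formula is its quantifier rank, where adjacency may be used as an atom. Thus $d_S(x,y)\le 2^j$ is expressible in rank $j$ with parameters from $S$.

The next lemma is a standard kind of locality statement; compare [4, 17].

**Lemma 2.2.** *Let $S\subseteq N$ be finite. Suppose that $b,b'\in N\setminus S$ satisfy the same formulae of rank at most $q$ with parameters from $S$, and that $d_S(b,b')>2^{q+1}$. Suppose that every entry of $\bar a$ has $d_S$-distance greater than $2^q$ from both $b$ and $b'$. Then $\bar ab$ and $\bar ab'$ satisfy the same formulae of rank at most $q$ in $\mathfrak N$.*

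*Proof.* See Appendix A. ∎

## 3 The $k$-dimensional fragment

Let $k\ge1$. The *$k$-dimensional fragment* $\mathrm F_k$ is generated by the following rules.

1. All atoms, including equalities, $\top$ and $\bot$, are in $\mathrm F_k$.
2. Boolean combinations of formulae of $\mathrm F_k$ are in $\mathrm F_k$.
3. If $\varphi\in\mathrm F_k$ and $\exists y_1\dots\exists y_m\,\varphi$ has at most $k$ free variables, then this formula is in $\mathrm F_k$. We call it a *block*.

Thus $\mathrm F_1$ is the general one-dimensional fragment of [10] with equality added. For example,
$$\chi_k:=\forall x_0\dots\forall x_k\,\exists y\,\bigl(E(x_0,y)\wedge\dots\wedge E(x_k,y)\bigr)$$
is in $\mathrm F_{k+1}$, with $\forall$ read as an abbreviation.

To treat formulae with many free variables, let $\exists\mathrm F_k$ consist of all formulae $\exists\bar y\,\varphi$ with $\varphi\in\mathrm F_k$. Such a formula is itself in $\mathrm F_k$ if it has at most $k$ free variables. The *dimension* of a class $\mathcal C$ is the least $k\geq 1$ such that every first-order formula is equivalent over $\mathcal C$ to a formula of $\exists\mathrm F_k$. It is $\infty$ if there is no such $k$.

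Our upper bounds hold for a smaller language. The *$k$-ary negation fragment* $\mathrm{NF}_k$ is generated from atoms and inequalities by $\wedge$, $\vee$, $\exists$, and negation of formulae with at most $k$ free variables. By moving existential quantifiers outwards, one sees inductively that every $\mathrm{NF}_k$-formula is equivalent to an $\exists\mathrm F_k$-formula.

Adjacency is expressible in $\mathrm{NF}_k$. If $\theta\in\mathrm{NF}_k$, then so are the statements that $\theta$ has at least $n$ solutions, and that it has $n$ pairwise disjoint solutions. We use these facts without further mention.

### 3.1 The idea of the proof

Consider the statement that $x_1,\dots,x_n$ have no common neighbour. It is a negative fact about a long tuple, and we want to certify it by negative facts about pairs.

The first observation is that a finite set can be complemented by listing. Suppose that a pair $(p,p')$ defines a finite set of tuples containing $\bar x$. We can say that exactly $j$ of these tuples have a common neighbour, which is a statement about $(p,p')$. We can then exhibit the $j$ tuples and say that $\bar x$ is none of them.

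The second observation is that sparse models supply such pairs. Suppose that $x_1,\dots,x_{n-1}$ have very many common neighbours. Some two of these, $p$ and $p'$, have only few common neighbours themselves, since otherwise the model contains a large subdivided clique. So $(p,p')$ determines $x_1,\dots,x_{n-1}$ up to finitely many possibilities.

We pass to infinite models, where "few" and "many" become "finite" and "infinite". There we show that every extension preserving $\mathrm{NF}_2$ is elementary.

### 3.2 Extensions

Write $\mathfrak M\le_k\mathfrak N$ if $M\subseteq N$ and every $\mathrm{NF}_k$-formula true of a tuple in $\mathfrak M$ is true of it in $\mathfrak N$. We do not assume that $\mathfrak M$ is an induced submodel. The following is the usual Łoś–Tarski argument.

**Lemma 3.1.** *Let $T$ be a theory. Suppose that $\mathfrak M\models\varphi(\bar a)$ implies $\mathfrak N\models\varphi(\bar a)$ whenever $\mathfrak M\le_k\mathfrak N$ are models of $T$. Then $\varphi$ is equivalent modulo $T$ to an $\mathrm{NF}_k$-formula.*

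*Proof.* Let $\mathfrak M\models T$ and $\mathfrak M\models\varphi(\bar a)$. Let $D$ be the set of $\mathrm{NF}_k$-sentences with parameters from $M$ that hold in $\mathfrak M$. Up to isomorphism, each model of $T\cup D$ is a $\le_k$-extension of $\mathfrak M$. Hence $T\cup D\models\varphi(\bar a)$.

Apply compactness and quantify the other parameters existentially. This gives an $\mathrm{NF}_k$-formula that holds of $\bar a$ and implies $\varphi$ modulo $T$. So $\varphi$ is equivalent modulo $T$ to the disjunction of all $\mathrm{NF}_k$-formulae that imply it. By compactness, finitely many disjuncts suffice. ∎

### 3.3 Algebraic elements

Fix $k$ and a model $\mathfrak N$. For $A\subseteq N$, a *formula over $A$* is an $\mathrm{NF}_k$-formula with parameters from $A$. Let $\mathrm{acl}(A)$ be the union of all finite subsets of $N$ defined in $\mathfrak N$ by formulae over $A$. Clearly $A\subseteq\mathrm{acl}(A)$. Each tuple from $\mathrm{acl}(A)$ satisfies a formula over $A$ with finitely many solutions.

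Since $\mathrm{NF}_k$ is not closed under negation, we must check two properties that are familiar for ordinary algebraic closure.

**Lemma 3.2.** $\mathrm{acl}(\mathrm{acl}(A))=\mathrm{acl}(A)$.

*Proof.* Let $\alpha(\bar x)$ be a formula over $A$ with finitely many solutions, including $\bar b$. Let $\psi(\bar x,y)\in\mathrm{NF}_k$, and suppose that $\psi(\bar b,y)$ has exactly $n$ solutions, including $c$.

Call a solution $\bar e$ of $\alpha$ *large* if $\psi(\bar e,y)$ has more than $n$ solutions. Let $j$ be the number of large tuples. Let $\beta(\bar x)$ say that $\alpha(\bar x)$ holds and that there are $j$ distinct large tuples different from $\bar x$. This is a formula over $A$, and it defines the solutions of $\alpha$ that are not large. Hence $\exists\bar x\,(\beta(\bar x)\wedge\psi(\bar x,y))$ has finitely many solutions, and $c$ is one of them. ∎

The second property is an analogue of Neumann's separation lemma [16].

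**Lemma 3.3.** *If a formula $\theta(\bar x)$ over $A$ has a solution disjoint from $\mathrm{acl}(A)$, then it has infinitely many pairwise disjoint solutions.*

*Proof.* Suppose that there is no infinite family of pairwise disjoint solutions. Call a set *hitting* if it meets every solution. The entries of a maximal disjoint family form a finite hitting set. Let $n$ be the least size of a hitting set, and let $\mathcal H$ be the family of hitting sets of size $n$. We show that $\bigcup\mathcal H\subseteq\mathrm{acl}(A)$, so that every solution meets $\mathrm{acl}(A)$.

Build a finite tree of sets with root $\emptyset$. At each node $Y$ that is not hitting, choose a solution disjoint from $Y$. If also $|Y|<n$, give $Y$ the children $Y\cup\{c\}$, where $c$ ranges over the entries of that solution. Let $W$ be the finite set of chosen solutions.

Let $X$ have at most $n$ elements and meet every member of $W$. Every node $Y\subseteq X$ that is not hitting has a child contained in $X$. So some hitting node is contained in $X$, and it equals $X$ by the minimality of $n$. Therefore $\mathcal H$ consists exactly of the sets of size at most $n$ that meet all members of $W$. Moreover, $\mathcal H$ is finite and its members consist of entries of $W$.

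Let $f$ be any injection from the entries of $W$ into $N$ that maps each member of $W$ to a solution. For $X\in\mathcal H$, the set $f^{-1}(X)$ meets every member of $W$, so it belongs to $\mathcal H$. In particular it has size $n$, and $X$ lies in the range of $f$. Thus $X\mapsto f^{-1}(X)$ is an injection of $\mathcal H$ into itself, hence a bijection. It follows that $f$ maps $\bigcup\mathcal H$ into itself.

For $c\in\bigcup\mathcal H$, the statement "$y=f(c)$ for some such $f$" is a formula over $A$. Its solutions lie in the finite set $\bigcup\mathcal H$ and include $c$. ∎

Call two distinct elements *$\ell$-linked* if they are joined by infinitely many internally disjoint paths, each with at least one and at most $\ell$ inner vertices.

**Lemma 3.4.** *Let $u,v\in\mathrm{acl}(A)$ be the ends of a path with $\ell\ge1$ inner vertices, none of them in $\mathrm{acl}(A)$. Then $u$ and $v$ are $\ell$-linked.*

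*Proof.* By Lemma 3.2, the inner vertices lie outside $\mathrm{acl}(\{u,v\})$. Apply Lemma 3.3 to the formula saying that $u\bar xv$ is a path. ∎

### 3.4 Good sets

Let $\mathfrak M\le_k\mathfrak N$. Unless stated otherwise, algebraic closure and all graph notions refer to $\mathfrak N$. A finite set $A\subseteq M$ is *good* if every sentence over $A$ that holds in $\mathfrak N$ also holds in $\mathfrak M$.

**Lemma 3.5.**

1. *Every subset of $M$ with at most $k$ elements is good.*
2. *If $A$ is good, then $\mathrm{acl}(A)\subseteq M$, and every finite subset of $\mathrm{acl}(A)$ is good.*
3. *If $A$ is good and a formula over $A$ has a solution in $\mathfrak N$ disjoint from $M$, then it has infinitely many pairwise disjoint solutions in $\mathfrak M$.*

*Proof.* (1) The negation of a sentence over such a set is again a sentence over it. So if the sentence fails in $\mathfrak M$, it fails in $\mathfrak N$.

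(2) Let $\alpha(\bar x)$ be a formula over $A$ with finitely many solutions, including $\bar b$. Let $\theta\in\mathrm{NF}_k$ hold of $\bar b$ in $\mathfrak N$. Suppose that $\alpha\wedge\theta$ has exactly $n$ solutions in $\mathfrak N$. Since $A$ is good, it has at least $n$ solutions in $\mathfrak M$. These remain solutions in $\mathfrak N$, so $\bar b$ is among them. Thus $\bar b$ lies in $M$ and satisfies $\theta$ in $\mathfrak M$.

(3) If $\mathfrak M$ has $n$ disjoint solutions, then $\mathfrak N$ has $n+1$, and hence so does $\mathfrak M$. Thus every finite set is avoided by some solution in $\mathfrak M$, and we can choose an infinite disjoint family greedily. ∎

## 4 Nowhere dense classes are two-dimensional

A *petal* on a finite set $S$ is a finite non-empty connected set that is disjoint from $S$ and contains a neighbour of every element of $S$. Being a petal of a given size is expressed by a formula over $S$.

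We shall use the following observation twice. Suppose that the edges of a finite graph $H$ on elements of $\mathfrak N$ are $\ell$-linked pairs. Then a $(\le\ell)$-subdivision of $H$ is a subgraph of $\mathfrak N$, since the paths can be chosen one at a time.

### 4.1 Two petals determine their base

**Lemma 4.1.** *Let $\mathfrak N$ be nowhere dense. Let $P_1,P_2,\dots$ be infinitely many pairwise disjoint petals on $S$, each of size at most $m$, and let $p_i\in P_i$. Then $S\subseteq\mathrm{acl}(\{p_i,p_j\})$ for some $i<j$.*

*Proof.* Suppose not. Given $i<j$, choose $s\in S\setminus\mathrm{acl}(\{p_i,p_j\})$. There is a path from $p_i$ through $P_i$ to $s$, and on through $P_j$ to $p_j$. Follow it from $s$ in both directions, stopping at the first elements of $\mathrm{acl}(\{p_i,p_j\})$. One of these lies in $P_i$ and the other in $P_j$. By Lemma 3.4 they are $2m$-linked.

Enumerate each petal, and colour the pair $i<j$ by the positions of these two elements. By Ramsey's theorem, we may pass to an infinite subsequence with elements $u_i,v_i\in P_i$ such that $u_i$ and $v_j$ are $2m$-linked whenever $i<j$.

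Hence $\mathfrak N$ contains a $(\le2m)$-subdivision of every finite complete bipartite graph. It therefore contains a $(\le 4m+1)$-subdivision of every finite complete graph, a contradiction. ∎

### 4.2 Exposed sets are good

Let $\mathfrak M\le_k\mathfrak N$. A finite set $S\subseteq M$ is *exposed* if it is a clique of $\mathfrak N$ or has a petal contained in $N\setminus M$. Subsets of exposed sets are exposed.

**Lemma 4.2.** *If $\mathfrak M\le_2\mathfrak N$ and $\mathfrak N$ is nowhere dense, then every exposed set is good.*

*Proof.* We use induction on the size of the exposed set $S$. By Lemma 3.5(1) we may assume that $|S|\ge3$. Choose $a\in S$ and put $A:=S\setminus\{a\}$. By induction, $A$ is good. If $a\in\mathrm{acl}(A)$, then $S$ is good by Lemma 3.5(2). So assume that $a\notin\mathrm{acl}(A)$. We find two elements of $M$ whose algebraic closure contains $S$, which suffices by Lemma 3.5.

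First, $M$ contains infinitely many pairwise disjoint petals on $A$ of some fixed size $m$. There are two cases.

- If $S$ has a petal $P\subseteq N\setminus M$, then $P$ is also a petal on $A$. Apply Lemma 3.5(3), with $m:=|P|$.
- Otherwise $S$ is a clique. Since $a\notin\mathrm{acl}(A)$, the set $A$ has infinitely many common neighbours in $\mathfrak N$. Since $A$ is good, it has infinitely many in $\mathfrak M$. Put $m:=1$ and $P:=\emptyset$.

In both cases $P$ is disjoint from $M$, and every element of $A$ is joined to $a$ by a path whose inner vertices, if any, lie in $P$. Discard the petal containing $a$, if there is one. Call the others $P_1,P_2,\dots$, and choose $p_i\in P_i$.

If $S\subseteq\mathrm{acl}(\{p_i,a\})$ for some $i$, we are done. Otherwise, for each $i$ there is an $s\in A\setminus\mathrm{acl}(\{p_i,a\})$. Take a path from $p_i$ through $P_i$ to $s$, and on through $P$ to $a$. Let $u_i$ be its last vertex in $P_i\cap\mathrm{acl}(\{p_i,a\})$. By Lemma 3.5 we have $\mathrm{acl}(\{p_i,a\})\subseteq M$, so this closure misses $P$. Lemma 3.4 now shows that $u_i$ and $a$ are $2m$-linked.

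We can therefore extend $P_i$ to a petal on all of $S$, by adding the inner vertices of a path from $u_i$ to $a$. These vertices can be chosen to avoid any given finite set. Repeatedly take a petal $P_i$ disjoint from everything used so far, and extend it while avoiding $S$ and the earlier choices. This yields infinitely many pairwise disjoint petals on $S$ of size at most $3m$, each containing its element $p_i\in M$. By Lemma 4.1, $S\subseteq\mathrm{acl}(\{p_i,p_j\})$ for two of these elements. ∎

### 4.3 Goodness of exposed sets implies the collapse

**Lemma 4.3.** *Let $T$ be a theory whose models are nowhere dense. Suppose that all exposed sets are good whenever $\mathfrak M\le_k\mathfrak N$ are models of $T$. Then every first-order formula is equivalent modulo $T$ to an $\mathrm{NF}_k$-formula.*

*Proof.* Call a formula *absolute* if, for every such pair of models, it has the same truth value in $\mathfrak M$ and $\mathfrak N$ on all tuples from $M$. By Lemma 3.1, absolute formulae are equivalent modulo $T$ to $\mathrm{NF}_k$-formulae. We show that every formula is absolute. Let $\mathfrak M\le_k\mathfrak N$ be arbitrary models of $T$.

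*Atoms.* The entries of a tuple in a relation of $\mathfrak N$ form a clique. If they lie in $M$, they form a good set, so the tuple belongs to the same relation of $\mathfrak M$. The same argument applies to adjacency. Thus formulae of rank $0$ are absolute.

*Distances.* Suppose that distinct $u,v\in M$ are joined by a path with $\ell\ge1$ inner vertices, all outside $M$. Then $\{u,v\}$ is exposed, hence good. Lemma 3.5(3) gives the following.

$(*)$ There are infinitely many internally disjoint paths from $u$ to $v$ in $\mathfrak M$, each with $\ell$ inner vertices.

Let $S\subseteq M$ be finite, and take a path of $\mathfrak N$ that avoids $S$ and has its ends in $M$. By $(*)$, each excursion outside $M$ can be replaced by a path of the same length in $\mathfrak M$ that avoids $S$. So $d_S$ has the same values on $M$ in both models. Hence the formulae $d_{\{z_1,\dots,z_n\}}(x,y)>r$ are absolute.

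*Quantifiers.* Assume that all formulae of rank at most $q$ are absolute, and let $\varphi(\bar x,y)$ be one of them. We must show that $\exists y\,\varphi$ is absolute. Its truth clearly passes from $\mathfrak M$ to $\mathfrak N$. For the other direction, let $\mathfrak N\models\varphi(\bar a,b)$ with $\bar a$ in $M$. We may assume that $b\notin M$.

Put $r:=2^q$. Let $S$ be the set of elements of $M$ reached from $b$ by a path of length at most $2r$ whose other vertices lie outside $M$. Any two elements of $S$ are $4r$-linked by $(*)$. As $\mathfrak N$ is nowhere dense, $S$ is finite.

Choose one such path for each element of $S$. Their vertices outside $M$, together with $b$, form a petal on $S$. So $S$ is good. Also, a path of length at most $2r$ from $b$ can first enter $M$ only at an element of $S$. Therefore
$$d_S(b,u)>2r\qquad\text{for all }u\in M.\tag{1}$$

Let $\eta(y)$ be a formula of rank at most $q$ describing the rank-$q$ type of $b$ with parameters from $S$. Let $\sigma_n$ say that $\eta$ has $n$ solutions at pairwise $d_S$-distance greater than $2r$. Both $\eta$ and the distance condition are absolute. Hence $\sigma_n$ is equivalent modulo $T$ to a sentence over $S$.

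If $\mathfrak M\models\sigma_n$, then adding $b$ to the witnesses gives $\mathfrak N\models\sigma_{n+1}$, by (1). Since $S$ is good, $\mathfrak M\models\sigma_{n+1}$. Thus $\mathfrak M$ satisfies every $\sigma_n$.

Take $n$ larger than the length of $\bar a$. Each entry of $\bar a$ is within $d_S$-distance $r$ of at most one of the $n$ witnesses. So some $b'\in M$ satisfies $\eta$ and has $d_S$-distance greater than $r$ from all entries of $\bar a$. By (1) and Lemma 2.2, $\mathfrak N\models\varphi(\bar a,b')$. As $\varphi$ is absolute, $\mathfrak M\models\varphi(\bar a,b')$. ∎

**Theorem 4.4.** *Let $\mathcal C$ be a nowhere dense class of models of a finite relational vocabulary. Every first-order formula is equivalent over $\mathcal C$ to an $\mathrm{NF}_2$-formula. In particular, $\mathcal C$ has dimension at most two, and every sentence is equivalent over $\mathcal C$ to an $\mathrm F_2$-sentence. If the function $t$ witnessing nowhere denseness is computable, then so is the translation.*

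*Proof.* Let $T$ say, for each $r$, that no $(\le r)$-subdivision of $K_{t(r)}$ is a subgraph. All members of $\mathcal C$ satisfy $T$, and all models of $T$ are nowhere dense. Apply Lemmas 4.2 and 4.3. If $t$ is computable, an equivalent formula can be found by enumerating proofs from $T$. ∎

Applied to the submodels of a single model, the theorem gives a test for elementarity.

**Corollary 4.5.** *Let $\mathfrak M$ be a submodel of a nowhere dense model $\mathfrak N$. If the two models agree, on elements of $M$, on all formulae with at most two free variables, then $\mathfrak M$ is an elementary submodel of $\mathfrak N$.*

*Proof.* The class $\{\mathfrak M,\mathfrak N\}$ is nowhere dense, and $\mathfrak M\le_2\mathfrak N$. Apply Theorem 4.4 to each formula and to its negation. ∎

## 5 Classes without a collapse

We first separate the levels of the hierarchy over finite graphs, using the sentences $\chi_k$ of Section 3.

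**Lemma 5.1.** *Over finite graphs of minimum degree at least three, $\chi_k$ is not equivalent to an $\mathrm F_k$-sentence.*

*Proof.* Let $\varphi\in\mathrm F_k$ be a sentence with at most $w$ variables, where $w\ge4$. In this proof, embeddings are embeddings as induced subgraphs. Call a graph $G$ *rich* if, for every graph $H$ on at most $w$ vertices, every embedding of at most $k$ vertices of $H$ into $G$ extends to $H$. Rich graphs have minimum degree at least three.

In a rich graph, the truth of an innermost block of $\varphi$ depends only on the atomic type of its free variables, in a way independent of the graph. Eliminating the blocks from the inside out shows that all rich graphs agree on $\varphi$.

Let $G$ be a finite graph with the following extension property. For every set $X$ of at most $w+k+1$ vertices and every $Y\subseteq X$, some vertex outside $X$ has exactly the neighbours $Y$ in $X$. A large random graph has this property with high probability. The graph $G$ is rich and satisfies $\chi_k$.

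Choose a set $S$ of $k+1$ vertices, and obtain $G'$ by deleting all their common neighbours. Then $G'\not\models\chi_k$. To see that $G'$ is rich, extend a given embedding one vertex at a time, always choosing the new vertex outside $S$. At each step, some $s\in S$ lies outside the current image. The extension property of $G$ supplies a vertex with the required adjacencies that is not adjacent to $s$. This vertex belongs to $G'$.

So $G$ and $G'$ agree on $\varphi$ and disagree on $\chi_k$. ∎

**Theorem 5.2.** *For a subgraph-closed class $\mathcal C$ of finite graphs, the following are equivalent.*

1. *$\mathcal C$ is nowhere dense.*
2. *Every first-order sentence is equivalent over $\mathcal C$ to an $\mathrm F_2$-sentence.*
3. *For some $k$, every first-order sentence is equivalent over $\mathcal C$ to an $\mathrm F_k$-sentence.*

*Proof.* By Theorem 4.4, it remains to show that (3) implies (1). Suppose that (3) holds for $k$ and that $\mathcal C$ is not nowhere dense. By Lemma 2.1 there is an $r$ such that $\mathcal C$ contains the $r$-subdivision $G^{(r)}$ of every finite graph $G$.

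Let $G$ range over finite graphs of minimum degree at least three. The vertices of $G$ are the vertices of degree at least three in $G^{(r)}$. Two of them are adjacent in $G$ exactly when their distance in $G^{(r)}$ is $r+1$. So there is a sentence $\psi$ such that $G^{(r)}\models\psi$ iff $G\models\chi_{2k}$. By (3), we may take $\psi\in\mathrm F_k$.

We translate $\psi$ back to $G$. Represent a vertex $u$ of $G$ by $(u,u,0)$, and the $i$-th inner vertex of the path from $u$ to $v$ by $(u,v,i)$. For fixed third coordinates, being a representative, equality and adjacency are all quantifier-free conditions in $G$. A block with at most $k$ free variables thus becomes a disjunction of blocks with at most $2k$ free variables. We obtain an $\mathrm F_{2k}$-sentence equivalent to $\chi_{2k}$ on all the graphs $G$, contrary to Lemma 5.1. ∎

## 6 Expressivity of one dimension

A class of models *omits subdivided trees* if for every $r\ge0$ there is a finite tree whose $r$-subdivision is a subgraph of no member of the class. By Lemma 2.1, such a class is nowhere dense. Classes of bounded degree and classes of bounded pathwidth are examples.

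**Lemma 6.1.** *If $\mathfrak M\le_1\mathfrak N$ and $\{\mathfrak N\}$ omits subdivided trees, then every exposed set is good.*

*Proof.* Let $S$ be a minimal exposed set that is not good. By Lemma 3.5, $|S|\ge2$, and no element of $S$ is in the algebraic closure of the others.

Choose distinct $a,a'\in S$ and a path $a\bar ca'$ whose $r\ge0$ inner vertices $\bar c$ lie outside $M$. The sets $\mathrm{acl}(\{a\})$ and $\mathrm{acl}(\{a'\})$ are contained in $M$. Thus $\bar ca'$ is disjoint from $\mathrm{acl}(\{a\})$, and $a\bar c$ is disjoint from $\mathrm{acl}(\{a'\})$.

Let $H$ be a finite rooted tree of height $h$, and let $n$ exceed the size of its $r$-subdivision. Let $\theta_0(x,\bar z,x')$ say that $x\bar zx'$ is a path. Let $\theta_{j+1}(x,\bar z,x')$ say that $\theta_0$ holds and that each of $\theta_j(x,\cdot,\cdot)$ and $\theta_j(\cdot,\cdot,x')$ has $n$ pairwise disjoint solutions. By induction and Lemma 3.3, the tuple $a\bar ca'$ satisfies every $\theta_j$.

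Map the root of $H$ to $a$ and proceed downwards, mapping each vertex of depth $i$ to an end of a solution of $\theta_{h-i}$. When a child is to be added, there are $n$ candidate paths that are disjoint apart from their starting point. One of them avoids all other elements used so far. Hence $\mathfrak N$ contains the $r$-subdivision of every finite tree, a contradiction. ∎

**Theorem 6.2.** *If a class of models of a finite relational vocabulary omits subdivided trees, then every first-order formula is equivalent over it to an $\mathrm{NF}_1$-formula.*

*Proof.* Let $T$ forbid the omitted subdivisions, and apply Lemmas 6.1 and 4.3. ∎

For the lower bounds, let $B_n$ consist of two complete $n$-ary trees of height $n$ whose roots are joined by a *central edge*. Fix $r\ge1$. For each edge of $B_n$, add a path with $r$ new inner vertices between its ends. We call these paths *threads*. Then either keep all edges of $B_n$ or delete them all, making the same choice for every $n$. Call the result $G_n$. Obtain $G'_n$ from $G_n$ by deleting the inner vertices of the central thread.

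**Lemma 6.3.** *Let $\varphi(\bar x)\in\mathrm F_1$. For all large $n$, the graphs $G_n$ and $G'_n$ agree on $\varphi(\bar a)$ for every tuple $\bar a$ from $G'_n$.*

*Proof.* See Appendix B. ∎

**Proposition 6.4.** *Over finite outerplanar graphs, the sentence "every edge lies on a triangle" is not equivalent to an $\mathrm F_1$-sentence.*

*Proof.* Take $r=1$ and keep the edges of $B_n$. Both $G_n$ and $G'_n$ are outerplanar. The sentence holds in $G_n$ and fails at the central edge of $G'_n$. Apply Lemma 6.3. ∎

**Theorem 6.5.** *A subgraph-closed class $\mathcal C$ of finite graphs has dimension*

- *$1$, if it omits subdivided trees;*
- *$2$, if it is nowhere dense and does not omit subdivided trees;*
- *$\infty$, if it is not nowhere dense.*

*Proof.* By Theorems 4.4, 5.2 and 6.2, it suffices to show that the dimension exceeds $1$ if $\mathcal C$ contains the $r$-subdivisions of all finite trees for some $r$. We may assume that $r\ge1$, since a subdivision of a tree is a tree.

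Form $G_n$ by deleting the edges of $B_n$. Then $G_n,G'_n\in\mathcal C$. By Lemma 6.3, for a fixed $\exists\mathrm F_1$-formula and large $n$, truth at the two roots passes from $G'_n$ to $G_n$. The formula "the distance of $x$ and $y$ exceeds $r+1$" holds of the roots in $G'_n$ and fails in $G_n$. So it is not equivalent over $\mathcal C$ to an $\exists\mathrm F_1$-formula. ∎

In particular, a proper minor-closed class has dimension $2$ if it contains all trees, and dimension $1$ otherwise.

## 7 Conclusion

Dimension was introduced in [10] as a route to decidability. We have shown that it also detects sparsity. Two dimensions give all of first-order logic over every nowhere dense class, whatever the arities of the relations. Over every other subgraph-closed class of finite graphs, no fixed number does.

Three questions remain open. The first is the size of the translation, on which our proof gives no explicit bound. The second concerns sentences alone: the lower bound in Theorem 6.5 uses a formula with two free variables, and we have not characterized the classes over which $\mathrm F_1$ captures all sentences. The third is whether a fixed dimension suffices for well-behaved dense classes, in particular for the monadically stable ones.

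## References

[1] H. Adler and I. Adler. Interpreting nowhere dense graph classes as a classical notion of model theory. *European Journal of Combinatorics* 36, 2014.

[2] J.-Y. Cai, M. Fürer and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.

[3] B. ten Cate and L. Segoufin. Unary negation. *Logical Methods in Computer Science* 9(3), 2013.

[4] J. Dreier, N. Mählmann and S. Siebertz. First-order model checking on structurally sparse graph classes. *STOC*, 2023. arXiv:2302.03527.

[5] Z. Dvořák, D. Král' and R. Thomas. Testing first-order properties for subclasses of sparse graphs. *Journal of the ACM* 60, 2013. arXiv:1109.5036.

[6] O. Fiuk and E. Kieroński. Alternating quantifiers in uniform one-dimensional fragments with an excursion into three-variable logic. *Logical Methods in Computer Science*, 2025. arXiv:2404.03377.

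[7] J. Gajarský, M. Pilipczuk, M. Sokołowski, G. Stamoulis and S. Toruńczyk. Elementary first-order model checking for sparse graphs. *LICS*, 2024. arXiv:2401.16230.

[8] M. Grobler, Y. Jiang, P. Ossona de Mendez, S. Siebertz and A. Vigny. Discrepancy and sparsity. arXiv:2105.03693.

[9] M. Grohe, S. Kreutzer and S. Siebertz. Deciding first-order properties of nowhere dense graphs. *Journal of the ACM* 64, 2017. arXiv:1311.3899.

[10] L. Hella and A. Kuusisto. One-dimensional fragment of first-order logic. *Advances in Modal Logic* 10, 2014. arXiv:1404.4004.

[11] N. Immerman and D. Kozen. Definability with bounded number of bound variables. *Information and Computation* 83, 1989.

[12] A. A. Ivanov. The structure of superflat graphs. *Fundamenta Mathematicae* 143, 1993.

[13] E. Kieroński and A. Kuusisto. Complexity and expressivity of uniform one-dimensional fragment with equality. *MFCS*, 2014. arXiv:1409.0731.

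[14] E. Kieroński and A. Kuusisto. One-dimensional fragment over words and trees. *Journal of Logic and Computation* 32, 2022.

[15] J. Nešetřil and P. Ossona de Mendez. On nowhere dense graphs. *European Journal of Combinatorics* 32, 2011.

[16] P. M. Neumann. The structure of finitary permutation groups. *Archiv der Mathematik* 27, 1976.

[17] M. Pilipczuk, S. Siebertz and S. Toruńczyk. On the number of types in sparse graphs. *LICS*, 2018.

[18] K.-P. Podewski and M. Ziegler. Stable graphs. *Fundamenta Mathematicae* 100, 1978.

## A Proof of Lemma 2.2

We give a strategy for Duplicator in the $q$-round Ehrenfeucht–Fraïssé game. She maintains three tuples $\bar c,\bar c',\bar e$ of elements outside $S$. Initially $\bar c=b$, $\bar c'=b'$, and $\bar e$ lists the entries of $\bar a$ outside $S$. With $j$ rounds left, the following conditions hold.

1. The tuples $\bar c$ and $\bar c'$ satisfy the same formulae of rank at most $j$ with parameters from $S$.
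2. The $d_S$-distance between $\bar c$ and $\bar c'$ exceeds $2^{j+1}$.
3. The $d_S$-distance between $\bar c\bar c'$ and $\bar e$ exceeds $2^j$.

Her map exchanges $\bar c$ with $\bar c'$ and fixes $\bar e$ and $S$. It is its own inverse, so the side on which Spoiler plays does not matter.

Suppose that Spoiler plays $x$. If $x\in S$, she answers $x$.

If $x$ is within $d_S$-distance $2^{j-1}$ of $\bar c$, she uses (1) to choose $x'$ such that $\bar cx$ and $\bar c'x'$ agree in rank $j-1$ over $S$. The distance condition has rank $j-1$, so $x'$ is within $d_S$-distance $2^{j-1}$ of $\bar c'$. She answers $x'$, and appends $x$ to $\bar c$ and $x'$ to $\bar c'$. The case where $x$ is close to $\bar c'$ is symmetric.

In the remaining case she answers $x$ and appends it to $\bar e$. In every case the triangle inequality gives (2) and (3) for $j-1$.

At the end, the three tuples are pairwise disjoint and non-adjacent. So a tuple of a relation that lies in the domain of the map meets at most one of them. By (1), the map is a partial isomorphism. It sends $\bar ab$ to $\bar ab'$. ∎

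## B Proof of Lemma 6.3

Give a vertex of $B_n$ of height $h$ the *level* $h(r+1)$, leaves having height $0$. Give the inner vertices of each non-central thread the intermediate levels in order, and those of the central thread the level $n(r+1)$. The levels of adjacent vertices differ by at most $r+1$.

The *$L$-label* of a vertex is its level if this is less than $L$. Otherwise it is the word *high*, together with the distance along its thread to the nearer end. This distance is $0$ for vertices of $B_n$. If $L\le L'$, the $L'$-label determines the $L$-label.

We prove the following claim by induction. For every block $\varphi(x)\in\mathrm F_1$ there is an $L$ such that, for large $n$, any two vertices with the same $L$-label agree on $\varphi$, where each vertex is taken in either $G_n$ or $G'_n$. Sentences are treated as having a dummy variable. The lemma follows, since $G'_n$ is an induced subgraph of $G_n$ and every $\mathrm F_1$-formula is a Boolean combination of atoms and blocks.

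Let $\varphi=\exists y_1\dots\exists y_w\,\psi$, and let $L$ work for all blocks in $\psi$. Put $L':=L+(w+2)(r+1)$, and let $n$ be large. Let $X,Y\in\{G_n,G'_n\}$, and let $u\in X$ and $v\in Y$ have the same $L'$-label.

First let $W$ be a connected set of at most $w+1$ vertices of $X$ that contains $u$. We embed $W$ into $Y$ as an induced subgraph, sending $u$ to $v$ and preserving $L$-labels.

- If the level of $u$ is less than $L'$, then $W$ avoids the central thread. Use a level-preserving automorphism of $G_n$ that sends $u$ to $v$.
- Otherwise all vertices of $W$ have level at least $L$. Send $u$ to $v$. If $u$ is an inner vertex, extend this map to its thread, which is possible because the labels agree. Continue outwards, sending each further thread needed for $W$ to an unused thread leading downwards. A retained edge of $B_n$ is treated as part of its thread. We descend through at most $w+1$ threads, so all images have level at least $L$.

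Now let $W$ consist of $u$ and witnesses for $\varphi(u)$ in $X$. Embed the component of $u$ in $W$ as above. In each other component choose any vertex, and embed the component starting from a vertex of $Y$ with the same $L'$-label. For large $n$, each such label occurs in $Y$ at arbitrarily many vertices that are arbitrarily far apart. So the images of the components can be made disjoint and non-adjacent.

The resulting map preserves all atoms and their negations, as well as $L$-labels. By the induction hypothesis, it sends the witnesses for $\varphi(u)$ to witnesses for $\varphi(v)$. Thus $L'$ works for $\varphi$. ∎
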